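\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\renewcommand{\Re}{\mathbb{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A Short Proof of Local Convergence for Distributed \\ Event-Triggered Distance-Based Formation Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the stability theorem of Psomiadis and Tsiotras for event-triggered, distance-based formation control of single-integrator agents.
Their triggering rule keeps each input within a fixed relative error of the gradient law, so the formation potential decreases to a critical value.
The potential is a polynomial and has only finitely many critical values, a classical fact that we prove in a few lines.
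Hence, sufficiently small distance errors converge to zero.
The argument works on every connected graph with feasible desired distances, so the rigidity hypothesis of the original theorem can be dropped.
Like the original, the result concerns executions defined for all time and does not exclude Zeno behavior.
\end{abstract}

\section{Introduction}

Teams of robots are often required to hold prescribed distances without a common reference frame.
The standard controller for this task follows the negative gradient of a potential that penalizes distance errors~\cite{Krick2008}.
\textit{Event-triggered control} lowers the cost of such a feedback law by recomputing it only when the sampling error becomes large relative to the state~\cite{Tabuada2007,Dimarogonas2012}.

Several works combine these ideas.
In~\cite{Sun2019}, the authors triggered updates directly on the relative error of each agent's gradient, and proved local exponential convergence for minimally and infinitesimally rigid formations.
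In~\cite{Psomiadis2025}, Psomiadis and Tsiotras triggered updates on relative position errors.
Their main theorem asserts that the distance errors converge locally to zero on connected, infinitesimally rigid graphs.
Its proof perturbs a weighted Laplacian and bounds three resulting terms to obtain a Lyapunov inequality with state-dependent coefficients.
For the passage from this inequality to convergence, it appeals to~\cite{Krick2008}, where the continuously updated flow is analyzed by center manifold theory.

Other tools for this last step have been developed in the continuous setting.
In~\cite[Prop.~3.7]{Suttner2018}, the authors bounded the gradient from below near infinitesimally rigid targets by parametrizing the manifold of realizable edge lengths.
The recent proof in~\cite{Theran2026} works on the same manifold and adds a trapping argument.
In~\cite{Oh2014}, infinitesimal rigidity was avoided by means of the {\L}ojasiewicz inequality, which also applies to inexact gradient descent~\cite{Absil2005}.
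Each of these routes relies on the geometry of rigid frameworks or on a substantial theorem about analytic functions.

Our contribution is a proof of the theorem of~\cite{Psomiadis2025} that needs neither.
We follow the \emph{value} of the potential rather than the configuration, so the local structure of the target set plays no role.
The proof consists of one estimate on an edge, a subsequence argument, and the finiteness of the critical values of a polynomial.
It gives local convergence of the distance errors on any connected graph with feasible desired distances, along every execution defined for all time.

The ingredients have precedents.
The potential is the standard one, and our edge estimate condenses the three bounds of~\cite{Psomiadis2025} into a relative-error condition of the kind imposed in~\cite{Sun2019}.
The fact about critical values is classical~\cite[Cor.~2.8]{Milnor1968}, and we prove it by the standard argument with derivations.
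Critical points of formation potentials were studied by Morse theory in~\cite{Helmke2013}.

\section{Notation and Preliminaries}

Vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm.
Throughout, $G$ is a connected undirected graph on the nodes $1,\dots,N$, where $N\ge2$.
Its edge set is $E$, and the neighbors of node $i$ form the set $\mathcal{N}_i$.
A sum over $E$ counts each edge once.
A \emph{critical value} of $f:\Re^n\to\Re$ is a number $f(\mathbf{y})$ with $\nabla f(\mathbf{y})=\mathbf{0}$.

We use implicit differentiation in its algebraic form.
A \emph{derivation} of a field $F$ is an additive map $a\mapsto a'$ from $F$ to itself that obeys the product rule.
In characteristic zero, it extends to any field $F(\xi)$ obtained by adjoining one element~\cite[Ch.~VIII, \S5]{Lang2002}.
If $\xi$ is transcendental over $F$, one sets $\xi'=0$.
Otherwise, one differentiates its minimal equation $\sum_k a_k\xi^k=0$ and solves for $\xi'$; the coefficient $\sum_k ka_k\xi^{k-1}$ is nonzero by minimality.

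\begin{proposition}\label{prop:critical}
A real polynomial $f$ on $\Re^n$ has finitely many critical values.
\end{proposition}

\begin{proof}
Let $F=\Re(s)$ be the field of rational functions of a new variable $s$.
Let $I$ be the ideal of $F[y_1,\dots,y_n]$ generated by $f-s$ and the partial derivatives of $f$.
Suppose that $1\notin I$.
The quotient by a maximal ideal containing $I$ is then a field $F(\xi_1,\dots,\xi_n)$ in which
\begin{equation*}
    f(\boldsymbol{\xi})=s, \qquad \nabla f(\boldsymbol{\xi})=\mathbf{0}.
\end{equation*}
Extend $\mathrm{d}/\mathrm{d}s$ to this field, one generator at a time.
Differentiating the first equation gives $1=\nabla f(\boldsymbol{\xi})^\top\boldsymbol{\xi}'=0$, a contradiction.

Thus $1\in I$.
Clearing denominators yields an identity of real polynomials
\begin{equation*}
    r(s)=q_0(s,\mathbf{y})\big(f(\mathbf{y})-s\big)+\mathbf{q}(s,\mathbf{y})^\top\nabla f(\mathbf{y}),
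\end{equation*}
with $r\neq0$.
Substituting a critical point $\mathbf{y}$ and $s=f(\mathbf{y})$ shows that every critical value is a root of $r$.
\end{proof}

\section{Problem Formulation}

We adopt the model of~\cite{Psomiadis2025}.
Agent $i$ has position $\mathbf{x}_i\in\Re^{\mathcal{D}}$ and dynamics $\dot{\mathbf{x}}_i=\bar{\mathbf{u}}_i$, and $\mathbf{x}$ collects all positions.
Each edge carries a desired distance $\widetilde{\delta}_{ij}=\widetilde{\delta}_{ji}>0$.
Write
\begin{equation*}
    \delta_{ij}=\|\mathbf{x}_i-\mathbf{x}_j\|, \qquad D_{ij}=\delta_{ij}^2-\widetilde{\delta}_{ij}^2,
\end{equation*}
and define the potential
\begin{equation}\label{eq:V}
    V(\mathbf{x})=\frac14\sum_{(i,j)\in E}D_{ij}^2 .
\end{equation}
The target set is $X=\{\mathbf{x}:V(\mathbf{x})=0\}$, and the desired distances are \emph{feasible} if $X\neq\emptyset$.
The gradient $\mathbf{z}=\nabla V$ has the components
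\begin{equation}\label{eq:z}
    \mathbf{z}_i(\mathbf{x})=\sum_{j\in\mathcal{N}_i}D_{ij}\,(\mathbf{x}_i-\mathbf{x}_j).
\end{equation}
Neither $V$ nor $\mathbf{z}$ changes when all agents are translated together.
The goal is to show that every $D_{ij}$ tends to zero when $\mathbf{x}(0)$ lies in a suitable neighborhood of $X$.

\section{Distributed Event-Triggered Formation Control}

We now recall the controller of~\cite{Psomiadis2025}.
Let $t_{k_i}$ be the latest update instant of agent $i$, and let $\mathbf{e}_i(t)=\mathbf{x}_i(t_{k_i})-\mathbf{x}_i(t)$.
The controller evaluates the gradient at the sampled positions $\mathbf{x}+\mathbf{e}$, so that
\begin{equation}\label{eq:closed}
    \dot{\mathbf{x}}=\bar{\mathbf{u}}=-\alpha\,\mathbf{z}(\mathbf{x}+\mathbf{e}), \qquad \alpha>0 .
\end{equation}
This is the closed loop of~\cite[Eq.~(5)]{Psomiadis2025}, where $\mathbf{z}(\mathbf{x})$ is written as $\widehat{\mathbf{L}}(\mathbf{x})\mathbf{x}$.
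Agent $i$ updates whenever, for some $j\in\mathcal{N}_i$,
\begin{equation}\label{eq:trigger}
    \|\mathbf{e}_i-\mathbf{e}_j\|\ge\big(\sqrt{\beta_i+1}-1\big)\,\delta_{ij}.
\end{equation}
Here, with $0<\sigma_i<1$ and $S_i=\sum_{j\in\mathcal{N}_i}\delta_{ij}^3$,
\begin{align}
    \beta_i&=\sigma_i\left(\sqrt{\frac{\|\mathbf{z}_i(\mathbf{x})\|}{S_i}+B_i^2}-B_i\right), \label{eq:beta}\\
    B_i&=\frac12\left(\frac{\sum_{j\in\mathcal{N}_i}\delta_{ij}|D_{ij}|}{S_i}+1\right). \label{eq:B}
\end{align}
If $S_i=0$, we set $\beta_i=0$; this case does not arise near $X$ (see Remark~2).

By an \emph{execution} we mean a locally absolutely continuous curve $\mathbf{x}(t)$, $t\ge0$, together with a sequence of update instants for each agent, such that \eqref{eq:closed} holds almost everywhere and the agents obey the rule~\eqref{eq:trigger}.

\subsection{Stability}

For any $c>0$, the set $\{V<c\}$ is an open neighborhood of $X$.
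The next statement therefore contains~\cite[Thm.~1]{Psomiadis2025}, which assumes in addition that $G$ is rigid and that $\mathcal{D}\in\{2,3\}$.

\begin{theorem}\label{thm:main}
Let $G$ be connected and let the desired distances be feasible.
There is a constant $c>0$, depending only on $G$, $\mathcal{D}$, and the desired distances, with the following property.
For all $\alpha>0$ and $\sigma_1,\dots,\sigma_N\in(0,1)$, along every execution with $V(\mathbf{x}(0))<c$, the potential $V$ is nonincreasing and
\begin{equation*}
    \lim_{t\to\infty}D_{ij}=0, \qquad \forall (i,j)\in E .
\end{equation*}
\end{theorem}

\begin{proof}
We first show that, except at update instants,
\begin{equation}\label{eq:relative}
    \|\mathbf{z}_i(\mathbf{x}+\mathbf{e})-\mathbf{z}_i(\mathbf{x})\|\le\sigma_i\|\mathbf{z}_i(\mathbf{x})\| .
\end{equation}
Fix $j\in\mathcal{N}_i$, and put $\mathbf{p}=\mathbf{x}_i-\mathbf{x}_j$, $\mathbf{h}=\mathbf{e}_i-\mathbf{e}_j$, and $\rho=\sqrt{\beta_i+1}\ge1$.
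Since \eqref{eq:trigger} fails, $\|\mathbf{h}\|<(\rho-1)\|\mathbf{p}\|$, and in particular $S_i>0$.
Replacing $\mathbf{x}$ by $\mathbf{x}+\mathbf{e}$ changes the $j$-th term of \eqref{eq:z} by
\begin{equation*}
    D_{ij}\mathbf{h}+\big(\mathbf{h}^\top(2\mathbf{p}+\mathbf{h})\big)(\mathbf{p}+\mathbf{h}).
\end{equation*}
As $\rho\le\rho^2=\beta_i+1$, the norm of this vector is at most
\begin{multline*}
    (\rho-1)\,\delta_{ij}|D_{ij}|+(\rho-1)(\rho+1)\rho\,\delta_{ij}^3\\
    \le\beta_i\,\delta_{ij}|D_{ij}|+\beta_i(\beta_i+1)\,\delta_{ij}^3 .
\end{multline*}
By \eqref{eq:B}, these bounds sum over $j$ to $S_i(\beta_i^2+2B_i\beta_i)$.
By \eqref{eq:beta}, $\beta_i=\sigma_ib$, where $S_i(b^2+2B_ib)=\|\mathbf{z}_i(\mathbf{x})\|$.
Since $\sigma_i^2\le\sigma_i$, inequality \eqref{eq:relative} follows.

Let $\sigma=\max_i\sigma_i<1$.
The update instants are countable, so \eqref{eq:closed}, \eqref{eq:relative}, and the Cauchy--Schwarz inequality give, for almost every $t$,
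\begin{equation}\label{eq:descent}
    \dot V=-\alpha\,\mathbf{z}(\mathbf{x})^\top\mathbf{z}(\mathbf{x}+\mathbf{e})\le-\alpha(1-\sigma)\|\mathbf{z}(\mathbf{x})\|^2 .
\end{equation}
Hence $V$ is nonincreasing with a limit $V_\infty\ge0$, and $\int_0^\infty\|\mathbf{z}(\mathbf{x}(t))\|^2\,\mathrm{d}t<\infty$.
Choose $t_m\to\infty$ with $\mathbf{z}(\mathbf{x}(t_m))\to\mathbf{0}$, and translate each $\mathbf{x}(t_m)$ so that agent~$1$ is at the origin.
The translated configurations are bounded, because $V$ bounds the edge lengths and $G$ is connected.
At any of their limit points, $\mathbf{z}=\mathbf{0}$ and $V=V_\infty$.
Thus $V_\infty$ is a critical value of $V$.

By Proposition~\ref{prop:critical}, we can choose $c>0$ so that the polynomial \eqref{eq:V} has no critical value in $(0,c)$.
If $V(\mathbf{x}(0))<c$, then $V_\infty<c$, and therefore $V_\infty=0$.
\end{proof}

\noindent
\textbf{Remark 1:}
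One may take $c$ to be the least positive critical value of $V$, which exists because $\mathbf{x}=\mathbf{0}$ is a critical point with $V>0$.
In~\cite[Remark~2]{Psomiadis2025}, convergence on nonrigid graphs is reported as an experimental observation.
Theorem~\ref{thm:main} proves it for executions that start below this level.
On such graphs the edge lengths need not determine the shape, and the theorem concerns only the edge lengths.

\noindent
\textbf{Remark 2:}
The proof in~\cite{Psomiadis2025} invokes a collision avoidance module to rule out $\delta_{ij}=0$.
Near $X$, the monotonicity of $V$ suffices.
Indeed, $\delta_{ij}=0$ forces $V\ge\widetilde{\delta}_{ij}^4/4$, so neighbors never meet if $V(\mathbf{x}(0))<\min_{(i,j)\in E}\widetilde{\delta}_{ij}^4/4$.

\section{Discussion on Zeno Behavior}

As in~\cite{Psomiadis2025}, the limit $t\to\infty$ presupposes an execution defined for all time.
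We do not prove that such an execution exists or that its updates cannot accumulate.
These are separate questions about the triggering rule: the threshold in \eqref{eq:trigger} vanishes with $\mathbf{z}_i$, and an update of agent $i$ resets $\mathbf{e}_i$ but not $\mathbf{e}_j$.

The proof requires no lower bound on the inter-event times.
It uses the rule only through the fact that \eqref{eq:trigger} fails at almost every time, which is also the starting point of the original argument~\cite[Eq.~(14)]{Psomiadis2025}.
It therefore applies to any implementation of \eqref{eq:closed} with this property, including those that perform additional updates.

\section{Conclusions}

We have reproved the local convergence theorem of~\cite{Psomiadis2025} by showing that the potential decreases to one of its finitely many critical values.
For executions defined for all time, connectivity and feasibility suffice, and rigidity is not needed.
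The argument gives neither a convergence rate nor a numerical value of $c$.
Explicit lower bounds on $c$ for particular graphs would turn it into a computable estimate of the region of attraction.

\end{document}
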